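\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\begin{document}

\title{On the stability region of maximal scheduling in wireless networks with hypergraph interference models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For every conflict hypergraph, the set of arrival rates at which all maximal schedulers are stable is determined to within a factor of $1+1/\sqrt2$. Traffic is single-hop, obeys a law of large numbers, and may be correlated across links. Each link computes a local load from the hyperedges containing it. If all loads are below $2-\sqrt2$, then every maximal scheduler is stable; if some load exceeds $1$, then some maximal scheduler is unstable for some arrivals with the given rates. The earlier guarantee, which requires symmetric weights, can be too small by a factor linear in the number of links. In contrast with conflict graphs, the constant $2-\sqrt2$ cannot be raised to $1$, or to any number above $1-1/e$, even for linear hypergraphs with edges of size at most three.
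\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- maximal scheduling, hypergraph interference models, stability region, fractional covers, interference degree, wireless networks

\tableofcontents

%---------------------------------------------------------------
\section{Introduction}

A maximal scheduler leaves a backlogged link idle only if activating that link would complete a forbidden set. The guarantees known for this rule on a conflict hypergraph are of the following kind. Each link $i$ puts weights $W_{ij}$ on its neighbors so that every set of links that can block it weighs at least one, and then checks that its own demand plus the weighted demand of its neighbors is at most one. Li and Negi \cite{LN12} proved that this test ensures stable queues when the matrix $W$ is \emph{symmetric}. Ganesan \cite{G21} gave a combinatorial proof of the corresponding statement for a fixed demand vector, and showed that for the standard choice of $W$ the worst-case loss of the test is the interference degree $\sigma(H)$.

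Symmetry is assumed in \cite[Theorem 3]{G21}, but the proof there reads one row of $W$ at a time and never uses it. Moreover, the first feasibility test of that paper \cite[Lemma 1]{G21} corresponds to weights that are in general not symmetric. This raises a question that does not appear to have been asked. \emph{If every link chooses its own weights, does the test still ensure that maximal scheduling is stable when packets keep arriving?} The question matters because insisting on symmetry can shrink the accepted rates by a factor proportional to the number of links.

The answer is that it does not, but that a universal safety margin repairs it. Let $\rho(\lambda)$ be the largest weighted load at arrival rates $\lambda$ when each link uses its best weights. Let $\Lambda(H)$ be the set of positive rate vectors at which every maximal scheduler is rate stable, for all single-hop arrival processes with these rates, including correlated ones. It is proved in Section~\ref{sec:stability} that, for every conflict hypergraph,
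\begin{equation}\label{eq:main}
\{\lambda>0:\rho(\lambda)<2-\sqrt2\}\ \subseteq\ \Lambda(H)\ \subseteq\ \{\lambda>0:\rho(\lambda)\le 1\}.
\end{equation}
Section~\ref{sec:instability} shows that the constant $2-\sqrt2\approx0.586$ cannot be replaced by any number larger than $1-1/e\approx0.632$. The best constant in this interval is not determined here. In Section~\ref{sec:worst}, a minimax version of the interference degree is shown to give the worst-case throughput loss of maximal scheduling on every hypergraph, up to a factor less than $1.71$.

%---------------------------------------------------------------
\section{System Model}

Write $[n]=\{1,\ldots,n\}$. A conflict hypergraph $H=(L,\mathcal E)$ consists of a set $L=[N]$ of links and the family $\mathcal E$ of minimal sets of links that cannot transmit together. Thus no edge contains another. Every edge is assumed to have at least two links, and $H(i)$ denotes the set of edges containing link $i$. The hypergraph is \emph{linear} if any two links lie in at most one common edge. A set of links is \emph{independent} if it contains no edge. The family of independent sets is $\mathcal I(H)$, and the convex hull $P_I$ of their characteristic vectors is the set of \emph{feasible} demand vectors. An independent set $S$ \emph{blocks} link $i$ if $E-\{i\}\subseteq S$ for some $E\in H(i)$.

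Time is divided into slots $1,2,\ldots$. Packets arrive at the beginning of a slot, and a link that is served in the slot sends one packet, which then leaves the network. For integers $0\le s\le t$, let $A_j(s,t)$ and $D_j(s,t)$ be the numbers of arrivals and departures at link $j$ in slots $s+1,\ldots,t$. The queue length at time $t$ is $Q_j(t)=A_j(0,t)-D_j(0,t)$; any initial backlog is counted as arriving in slot $1$. Link $j$ is \emph{backlogged} in slot $t$ if $Q_j(t-1)+A_j(t-1,t)>0$.

A \emph{maximal scheduler} serves, in each slot $t$, a set $S(t)$ that is inclusion-maximal among the independent sets of backlogged links. Its choice may be randomized and may depend on the history up to and including the arrivals of slot $t$.

An arrival process has \emph{rate} $\lambda$ if $A_j(0,t)/t\to\lambda_j$ almost surely for every $j$. As in \cite{CKLS08,LN10}, no independence between links is assumed. All rate vectors are taken to be positive. The network is \emph{rate stable} if $Q_j(t)/t\to0$ almost surely for every $j$. The \emph{stability region of maximal scheduling}, denoted $\Lambda(H)$, is the set of $\lambda$ such that the network is rate stable for every arrival process of rate $\lambda$ and every maximal scheduler.

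%---------------------------------------------------------------
\section{Distributed stability conditions}\label{sec:stability}

In this section the two inclusions in \eqref{eq:main} are proved. The load is defined first and compared with the conditions in the literature.

\begin{Definition}
For $i\in L$, let $\mathcal C_i$ be the set of vectors $w\in[0,1]^L$ such that $w_i=1$ and $\sum_{j\in E-\{i\}}w_j\ge1$ for all $E\in H(i)$. The \emph{local load} of link $i$ and the \emph{local load} of the network are
$$\rho_i(\lambda)=\min_{w\in\mathcal C_i}\sum_{j\in L}w_j\lambda_j,\qquad \rho(\lambda)=\max_{i\in L}\rho_i(\lambda).$$
\end{Definition}

Link $i$ can compute $\rho_i(\lambda)$ by a linear program that involves only the edges in $H(i)$ and the rates of their links. A backlogged link is either served or blocked, so under any maximal scheduler
\begin{equation}\label{eq:block}
\sum_{j\in S(t)}w_j\ge1\qquad\text{if $w\in\mathcal C_i$ and $i$ is backlogged in slot $t$.}
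\end{equation}

For a conflict graph, $\rho_i(\lambda)$ is the total rate of $i$ and its neighbors, and $\rho(\lambda)<1$ implies stability \cite{CKLS08}. For a hypergraph, the stability condition of \cite[Theorem 1]{LN12} is that $(I+W)\lambda\le\mathbf 1$ for some symmetric matrix $W$ such that row $i$ of $I+W$ lies in $\mathcal C_i$ for all $i$. Deleting the word ``symmetric'' gives exactly the condition $\rho(\lambda)\le1$. Putting weight one on a link of least rate in each set $E-\{i\}$ gives
\begin{equation}\label{eq:minsum}
\rho_i(\lambda)\ \le\ \mu_i(\lambda):=\lambda_i+\sum_{E\in H(i)}\ \min_{j\in E-\{i\}}\lambda_j .
\end{equation}
Equality holds if $H$ is linear, since the sets $E-\{i\}$ are then disjoint. The inequalities $\mu_i\le1$ are the feasibility test of \cite[Lemma 1]{G21}. Nonsymmetric matrices that are triangular in some priority order have been used on conflict graphs for two particular schedulers, static priority and longest queue first \cite{LN10}. The results below concern all maximal schedulers.

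The necessary condition uses the familiar device of starving one link by synchronizing the arrivals of its neighbors (cf.\ \cite{CKLS08}).

\begin{Lemma}\label{lem:necessary}
If $\rho(\lambda)>1$, then $\lambda\notin\Lambda(H)$.
\end{Lemma}

\begin{proof}
Let $\rho_i(\lambda)>1$. The constraints $w_j\le1$ do not affect the minimum defining $\rho_i$. By linear programming duality, there are numbers $y_E\ge0$, $E\in H(i)$, with sum $\rho_i(\lambda)-\lambda_i$ and with $\sum_{E\in H(i):\,j\in E}y_E\le\lambda_j$ for all $j\ne i$. Scale them down, if necessary, so that their sum is $\nu=\min\{1,\rho_i(\lambda)-\lambda_i\}$. Then $\lambda_i>1-\nu$.

Independently in each slot, choose the edge $E$ with probability $y_E$, and no edge with probability $1-\nu$. If $E$ is chosen, give one packet to each link of $E-\{i\}$. Add further independent arrivals to bring the rate to $\lambda$. Each set $E-\{i\}$ is independent, because edges are minimal. Whenever one of these sets consists of backlogged links, let the scheduler extend such a set to a maximal one. Link $i$ is then served only in slots in which no edge is chosen, and so $\liminf Q_i(t)/t\ge\lambda_i-(1-\nu)>0$ almost surely.
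\end{proof}

For the sufficient condition, the usual argument with the Lyapunov function $Q^T(I+W)Q$ is not available, since that function sees only the symmetric part of $W$. Instead, the length of a busy period will be bounded in terms of the lengths of earlier ones. Inductions of this general kind are standard in network calculus and adversarial queueing \cite{C91,LPR04}.

Call $(s,t]$ a \emph{busy interval} of link $j$ if $Q_j(s)=0$ and $j$ is backlogged in each of the slots $s+1,\ldots,t$. Its length is $t-s$. A busy interval need not be maximal, and it may have length zero. If $u$ is the last time not after $t$ at which $Q_j(u)=0$, then $(u,t]$ is a busy interval of $j$.

\begin{Lemma}\label{lem:busy}
Let $\rho=\rho(\lambda)<1$, $B>0$ and $b\ge0$. Under a maximal scheduler, let $(s,t]$ be a busy interval of length $\ell$. Suppose that
\begin{enumerate}
\item[(i)] every busy interval $(u,v]$, of any link, with $u\le s\le v\le t$ has length at most $B$;
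\item[(ii)] $A_j(u,t)\le\lambda_j(t-u+b)$ for all $j$ and all integers $u$ with $\max\{0,s-B\}\le u\le t$.
\end{enumerate}
Then $(1-\rho)\ell\le(\rho-\rho^2/2)B+\rho b$.
\end{Lemma}

\begin{proof}
Let the interval belong to link $i$, and choose $w\in\mathcal C_i$ with $\sum_jw_j\lambda_j\le\rho$. For each link $j$, let $u_j$ be the last time not after $s$ at which its queue is empty. Let $s+x_j$ be the first time in $[s,t]$ at which its queue is empty, and put $x_j=\ell$ if there is no such time. Then $(u_j,s+x_j]$ is a busy interval of $j$, and (i) gives $u_j\ge s+x_j-B$.

Let $y$ be a real number with $0\le y<\ell$. If $x_j\le y$, then $Q_j(s+x_j)=0$, and so
$$D_j(s+\lfloor y\rfloor,t)\le A_j(s+x_j,t)\le\lambda_j(\ell-x_j+b).$$
If $x_j>y$, then
$$D_j(s+\lfloor y\rfloor,t)\le A_j(u_j,t)\le\lambda_j(\ell-x_j+b+B).$$
Summing \eqref{eq:block} over the slots $s+\lfloor y\rfloor+1,\ldots,t$ therefore gives
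\begin{equation}\label{eq:cut}
\ell-y\ \le\ \sum_jw_j\lambda_j\bigl(\ell-x_j+b+B\cdot\mathbf 1[y<x_j]\bigr).
\end{equation}
The right-hand side is nonnegative, so \eqref{eq:cut} holds for $y\ge\ell$ as well.

Let $Y$ be a random variable that equals $0$ with probability $1-\rho$ and is otherwise uniform on $[0,\rho B]$. Then $\mathbb EY=\rho^2B/2$, and $B\Pr(Y<x)\le(1-\rho)B+x$ for every $x\ge0$. When \eqref{eq:cut} is averaged over $y=Y$, the terms $x_j$ cancel, leaving
$$\ell-\rho^2B/2\ \le\ \rho\bigl(\ell+b+(1-\rho)B\bigr).$$
This rearranges to the assertion.
\end{proof}

The lemma makes busy intervals contract when $\rho-\rho^2/2<1-\rho$, that is, when $\rho<2-\sqrt2$. For such $\rho$, define
\begin{equation}\label{eq:constants}
\theta=\frac{\rho-\rho^2/2}{1-\rho}<1,\qquad \delta=\frac{1-\theta}{3},\qquad \varepsilon=\frac{\delta^2}{8},\qquad C=\frac2\delta .
\end{equation}
These numbers depend on $\rho$ alone. The next lemma allows larger bursts of arrivals in the more distant past, so that it can be applied to random traffic.

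\begin{Lemma}\label{lem:pathwise}
Let $\rho=\rho(\lambda)<2-\sqrt2$. Fix a time $T$ and a number $b\ge0$, and suppose that
\begin{equation}\label{eq:envelope}
A_j(u,v)\le\lambda_j\bigl(v-u+b+\varepsilon(T-u)\bigr)\qquad(j\in L,\ 0\le u\le v\le T).
\end{equation}
Then, under any maximal scheduler, every busy interval ending at $T$ has length at most $Cb$, and $Q_j(T)\le2C\lambda_jb$ for all $j$.
\end{Lemma}

\begin{proof}
Among the busy intervals $(s,t]$ of all links with $t\le T$, choose one that maximizes $(t-s)-\delta(T-t)$. Let $\ell=t-s$, and let $M$ be the maximum value. Some busy interval ends at $T$, so $M\ge0$ and hence $T-t\le\ell/\delta$. Every busy interval ending at $T$ has length at most $M\le\ell$. For the first assertion it is thus enough to prove $\ell\le Cb$, and it may be assumed that $\ell>0$.

A busy interval $(u,v]$ with $s\le v\le t$ satisfies
$$v-u\le M+\delta(T-v)=\ell+\delta(t-v)\le(1+\delta)\ell=:B.$$
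If $u\ge s-B$, then $T-u\le\ell/\delta+\ell+B\le4\ell/\delta$. So Lemma~\ref{lem:busy} applies with $b+4\varepsilon\ell/\delta$ in place of $b$. Since $\rho/(1-\rho)<2$, it gives
$$\ell\le\theta(1+\delta)\ell+2b+8\varepsilon\ell/\delta\le(\theta+2\delta)\ell+2b=(1-\delta)\ell+2b.$$
Hence $\ell\le Cb$.

Finally, let $(u,T]$ be a busy interval of link $j$. Then $Q_j(T)\le A_j(u,T)\le\lambda_j((1+\varepsilon)C+1)b$, which is at most $2C\lambda_jb$ because $\varepsilon C<1$ and $C>6$.
\end{proof}

\begin{Theorem}\label{thm:stable}
Let $H$ be a conflict hypergraph, let $\lambda$ be a positive vector with $\rho(\lambda)<2-\sqrt2$, and let $C$ be as in \eqref{eq:constants}. The following hold under every maximal scheduler.
\begin{enumerate}
\item[(a)] The network is rate stable for every arrival process of rate $\lambda$. Thus $\lambda\in\Lambda(H)$.
\item[(b)] If $b\ge0$ and $A_j(u,v)\le\lambda_j(v-u+b)$ for all $j$ and all $u\le v$, then no packet spends more than $Cb$ slots in the network.
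\item[(c)] If the arrival vectors of different slots are independent and identically distributed, with mean $\lambda$ and finite variances, then $\sup_t\mathbb E\,Q_j(t)<\infty$ for all $j$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Condition \eqref{eq:envelope} holds with $b=2\max_j\max_{t\le T}|A_j(0,t)/\lambda_j-t|$. This quantity is $o(T)$ almost surely, and so is $Q_j(T)$, by Lemma~\ref{lem:pathwise}.

(b) Condition \eqref{eq:envelope} holds for every $T$, so all busy intervals have length at most $Cb$. Any run of slots during which a given packet is present lies in one busy interval of its link.

(c) Fix $T$. Put $X_j(u)=A_j(u,T)/\lambda_j-(T-u)$ and
$$\xi=\max_j\ \max_{0\le u\le T}\ \bigl(|X_j(u)|-\varepsilon(T-u)/2\bigr)\ \ge0.$$
Since $A_j(u,v)/\lambda_j-(v-u)=X_j(u)-X_j(v)$, condition \eqref{eq:envelope} holds with $b=2\xi$. Read backwards from time $T$, each of the $2N$ sequences $\pm X_j(u)-\varepsilon(T-u)/2$ is a random walk started at $0$, with drift $-\varepsilon/2$ and finite step variance. By Kingman's bound \cite{K62}, a random walk started at $0$ with drift $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$. Hence $\mathbb E\xi$ is bounded uniformly in $T$, and Lemma~\ref{lem:pathwise} completes the proof.
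\end{proof}

%---------------------------------------------------------------
\section{Instability below unit load}\label{sec:instability}

Local load below $1$ is enough for feasibility on every hypergraph, and for stability on every graph. One might therefore suspect that the margin in Theorem~\ref{thm:stable} is an artifact of the proof. The next result shows that most of it is needed.

\begin{Theorem}\label{thm:unstable}
For every $\zeta>0$ there exist a linear conflict hypergraph with edges of size at most three, an arrival process of some rate $\lambda$, and a maximal scheduler, such that
$$\rho(\lambda)=\max_i\mu_i(\lambda)<1-\frac1e+\zeta$$
and, starting from empty queues, $\liminf_{t\to\infty}\frac1t\sum_jQ_j(t)>0$ almost surely. Each link receives at most one packet per slot. The arrival vectors of different slots are independent and identically distributed, with correlated coordinates.
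\end{Theorem}

The links will form a long row of groups. A group is kept blocked for $d$ consecutive phases and then spends one phase sending the packets it has accumulated. While doing so it helps to block the next $d$ groups, and a growing wave of backlog travels along the row. Cycles of starvation with growing amplitude are the classical cause of instability in multiclass queueing networks \cite{KS90,RS92}, where they are driven by the routing of jobs. Here there is no routing. The wave gets its direction from edges of size three, which allow a link $x$ to block a link $y$ without the rate of $y$ entering the load of $x$.

\medskip\noindent\emph{The hypergraph.}
Fix an integer $d\ge3$, and put $p=1/(d-1)$ and $\eta=1/d^2$. Because $pd>1$, one can choose first a real number $r>1$ and then an integer $n>d$ such that
\begin{equation}\label{eq:growth}
p\sum_{k=1}^{d}r^{-k}>1,\qquad \eta\,r^n>2\sum_{h=1-d}^{d-1}r^h .
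\end{equation}
For $u\in[n]$, let $m_u=d^{3(n+1-u)}$, and take a \emph{group} of links
$$G_u=\{(u,k,q):k\in[d],\ q\in[m_u]\}.$$
Say that the link $(u,k,q)$ \emph{guards} the group $G_v$, where $v\in[n]$, if $u+d-k<v\le u+d$. This forces $v>u$. The remaining links and the edges are as follows.
\begin{enumerate}
\item[(E1)] Any two links of the same group form an edge.
\item[(E2)] Whenever $x$ guards $G_v$ and $y\in G_v$, there is a new link $c_{xy}$, called a \emph{switch}, and an edge $\{x,y,c_{xy}\}$.
\item[(E3)] For each $v\in[d]$ there is a new link $z_v$, called a \emph{starter}, and an edge $\{z_v,y\}$ for every $y\in G_v\cup G_n$.
\end{enumerate}
No pair of links lies in two edges. The hypergraph is therefore linear, and in particular no edge contains another.

\medskip\noindent\emph{The arrivals.}
The following independent choices are made afresh in each slot. Each integer in $\{1-d,\ldots,n\}$ is \emph{marked} with probability $p$, and for each $u\in[n]$ a label $q_u$ is drawn uniformly from $[m_u]$. For $u\in[n]$, let $k_u$ be the least $k\in[d-1]$ such that $u-k$ is marked, and let $k_u=d$ if there is none. Thus
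\begin{equation}\label{eq:geometric}
\Pr(k_u>j)=(1-p)^j\qquad(0\le j\le d-1).
\end{equation}
Call $x_u=(u,k_u,q_u)$ the \emph{designated} link of $G_u$ in this slot. It is independent of whether $u$ itself is marked. The \emph{regular arrivals} of the slot are:
\begin{itemize}
\item one packet at $x_u$, for each marked $u\in[n]$;
\item one packet at each switch $c_{xy}$ for which $x$ is designated;
\item one packet at each starter, independently with probability $\eta$.
\end{itemize}
Independently of all this, the slot is a \emph{flood} with a small probability $\varphi>0$. In a flood, every link without a regular arrival also receives one packet. Floods serve only to start the wave.

Let $\pi_x$ be the probability that $x\in G_u$ is designated, so that $0<\pi_x\le1/m_u$. The regular arrivals have rates $\lambda^0_x=p\pi_x$, $\lambda^0_{c_{xy}}=\pi_x$ and $\lambda^0_{z_v}=\eta$. The whole process has rate $\lambda=(1-\varphi)\lambda^0+\varphi\mathbf 1$.

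\begin{Lemma}\label{lem:load}
If $d$ is sufficiently large, and $\varphi$ is then chosen sufficiently small, then $\max_i\mu_i(\lambda)<1-1/e+\zeta$.
\end{Lemma}

\begin{proof}
By continuity it is enough to treat $\lambda^0$. Each group has total rate $p$. Hence $\mu_i(\lambda^0)\le\eta+2p$ for a starter, and $\mu_i(\lambda^0)\le\pi_x+p\pi_x\le2/d^3$ for a switch $i=c_{xy}$. Both bounds tend to $0$ as $d\to\infty$.

Now let $y\in G_v$. Its own rate and the edges (E1) contribute $p$ to $\mu_y(\lambda^0)$. The edges (E3) contribute at most $d\eta=1/d$. There are at most $d^2m_{v+1}$ edges $\{y,y',c_{yy'}\}$ in which $y$ is the guard (none if $v=n$). Each contributes at most the rate of its switch, which is at most $1/m_v$, so together they contribute at most $1/d$.

Each remaining edge has the form $\{x,y,c_{xy}\}$ and contributes at most $\lambda^0_x$. The guards of $G_v$ are the links $(u,k,q)$ with $u=v-d+j$, $0\le j\le d-1$ and $k>j$. By \eqref{eq:geometric}, their total rate is at most $\sum_{j=0}^{d-1}p(1-p)^j=1-(1-p)^d$. Altogether
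$$\mu_y(\lambda^0)\le1-(1-p)^d+p+2/d,$$
and this bound tends to $1-1/e$.
\end{proof}

\noindent\emph{The scheduler.}
The scheduler is described as if it saw the marks and labels of the current slot. A scheduler that sees only the arrivals can sample the underlying choices from their conditional distribution given the arrivals of the slot, which produces the same joint law.

The scheduler makes a sequence of \emph{attempts}. An attempt is planned as a sequence of \emph{rounds} $R=1,2,\ldots$. Round $R$ consists of \emph{phases} $h=1-d,\ldots,n$, in this order, and phase $h$ lasts $\lceil2^Rr^h\rceil$ slots. In phase $h$, the groups $G_v$ with $h<v\le h+d$ are said to be \emph{held}. In each slot of phase $h$, the scheduler forms the set $X$ consisting of
\begin{enumerate}
\item[(X1)] the link $x_h$, if $h\ge1$;
\item[(X2)] the links $x_u$ with $1\le u<h$ and $u$ marked;
\item[(X3)] the switches $c_{xy}$ with $x$ listed in (X1) or (X2) and $y$ in a held group;
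\item[(X4)] the starters $z_v$ with $v>h$.
\end{enumerate}

\begin{Lemma}\label{lem:hold}
The set $X$ is independent and blocks every link of every held group. In phase $n$ it blocks every starter.
\end{Lemma}

\begin{proof}
The set $X$ has at most one link in each group, and none in $G_v$ for $v>h$. So it contains no edge (E1). If $c_{xy}\in X$, then $y$ is in a held group and $y\notin X$. If $z_v\in X$, then $h<v<n$, and $X$ is disjoint from $G_v\cup G_n$. Thus $X$ is independent.

Let $G_v$ be held. If $v\le d$, then $z_v\in X$ blocks all of $G_v$. If $v>d$, then $1\le v-d\le h$. Let $u$ be the least integer in $[v-d,h]$ that is marked or equals $h$. Then $x_u\in X$. Write $u=v-d+j$, where $0\le j\le d-1$ because $u\le h<v$. The integers $u-1,\ldots,u-j$ are unmarked, so $k_u>j$, which says that $x_u$ guards $G_v$. For each $y\in G_v$, the set $X$ therefore contains both $x_u$ and $c_{x_uy}$, and so it blocks $y$.

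In phase $n$, the link $x_n\in X$ forms an edge with every starter.
\end{proof}

If all links of $X$ are backlogged, the scheduler serves a maximal independent set of backlogged links that contains $X$. Otherwise the attempt \emph{fails}: the scheduler serves an arbitrary maximal independent set of backlogged links, and begins a new attempt in the next slot. This defines a maximal scheduler.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Choose $d$ and $\varphi$ as in Lemma~\ref{lem:load}. Since the hypergraph is linear, equality holds in \eqref{eq:minsum}. It remains to prove that the queues grow.

Consider an attempt that starts at a given time. The following variables are defined from its planned timetable, whether or not it fails. For $h\in[n]$ and $x\in G_h$, let $U_x(R)$ be the number of regular arrivals at $x$ in phases $h-d,\ldots,h-1$ of round $R$, minus the number of slots of phase $h$ of that round in which $x$ is designated. For $v\in[d]$, let $V_v(R)$ be the number of regular arrivals at $z_v$ in phase $n$ of round $R$, minus the total length of phases $1-d,\ldots,d-1$ of round $R+1$. As $R\to\infty$,
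\begin{align*}
\mathbb E\,U_x(R)&=2^R\pi_xr^h\Bigl(p\sum_{k=1}^dr^{-k}-1\Bigr)+O(1),\\
\mathbb E\,V_v(R)&=2^R\Bigl(\eta r^n-2\sum_{h=1-d}^{d-1}r^h\Bigr)+O(1).
\end{align*}
By \eqref{eq:growth}, there is a constant $\kappa>0$ such that all these means are at least $2\kappa2^R$ for large $R$. Call round $R$ \emph{good} if all the variables $U_x(R)$ and $V_v(R)$ are at least $\kappa2^R$. Different slots are independent, so each variable has variance $O(2^R)$. By Chebyshev's inequality and a union bound over the finitely many links,
\begin{equation}\label{eq:bad}
\Pr(\text{round $R$ is not good})=O(2^{-R}).
\end{equation}

\emph{Claim.} If rounds $R-1$ and $R$ are good, and the attempt has not failed before round $R$, then it does not fail in round $R$, and the total queue length is at least $\kappa2^{R-1}$ after each slot of that round.

The claim is proved by induction over the slots of round $R$. The links in (X2) and (X3) receive a packet in the current slot, so they are backlogged. By Lemma~\ref{lem:hold}, no starter was served in phase $n$ of round $R-1$. Hence $z_v$ retains at least $V_v(R-1)\ge\kappa2^{R-1}$ packets throughout the phases $h\le d-1$ of round $R$, and these are the only phases in which (X4) is nonempty. Finally, let $h\ge1$ and $x\in G_h$. By Lemma~\ref{lem:hold}, $x$ was not served in phases $h-d,\ldots,h-1$. In phase $h$ it is served only when it is designated, because $x_h$ blocks the rest of $G_h$. Hence $x$ retains at least $U_x(R)\ge\kappa2^R$ packets throughout phase $h$. In particular, the link in (X1) is backlogged. This proves the claim.

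By \eqref{eq:bad}, there is an $R_0$ such that, with probability at least $1/2$, all rounds $R\ge R_0$ are good. This event does not involve the floods. It is therefore independent of the event that every slot of rounds $1,\ldots,R_0$ is a flood, which has positive probability. An attempt cannot fail in a flood, since all links are then backlogged. By the claim, if both events occur, the attempt never fails. Their intersection has a probability $\gamma>0$ that does not depend on the starting time or on the queue lengths at that time.

Each failure occurs at a stopping time, after which the random choices are independent of the past. So the probability of at least $k$ failures is at most $(1-\gamma)^k$, and almost surely some attempt never fails. By \eqref{eq:bad} and the Borel--Cantelli lemma, applied to each of the countably many possible starting times, almost surely all but finitely many rounds of this attempt are good. If it starts at time $t_0$, then its round $R$ ends by time $t_0+O(2^R)$. The claim now gives $\liminf_t\frac1t\sum_jQ_j(t)>0$.
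\end{proof}

\noindent\emph{Remarks:} The rates in Theorem~\ref{thm:unstable} pass the test of \cite[Lemma 1]{G21} with more than a third of the capacity to spare, when $\zeta$ is small. That test correctly certifies that a schedule exists, but it does not certify that maximal scheduling is stable. Likewise, symmetry can be deleted from \cite[Theorem 3]{G21} but not from its queueing counterpart \cite[Theorem 1]{LN12}.

%---------------------------------------------------------------
\section{Worst-case Performance}\label{sec:worst}

The worst-case throughput loss of maximal scheduling on $H$ is the factor by which feasible rates must be reduced to make every maximal scheduler stable:
$$\beta_{\mathrm{MS}}(H)=\inf\{c>0:\ \tau/c\in\Lambda(H)\text{ for every positive }\tau\in P_I\}.$$

\begin{Definition}
The \emph{minimax interference degree} of a conflict hypergraph $H$ is
$$\sigma^*(H)=\max_{i\in L}\ \min_{w\in\mathcal C_i}\ \max_{J\in\mathcal I(H)}\ \sum_{j\in J}w_j .$$
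\end{Definition}

The interference degree $\sigma(H)$ of \cite{G21} is obtained by replacing the minimum with one particular $w\in\mathcal C_i$. This vector gives a neighbor $j$ the weight $1/(|E|-1)$, where $E$ is a smallest edge containing $i$ and $j$, and gives the other links $j\ne i$ the weight $0$. Thus $\sigma^*(H)\le\sigma(H)$, with equality for graphs.

\begin{Theorem}\label{thm:worst}
For every conflict hypergraph $H$,
$$\sigma^*(H)\ \le\ \beta_{\mathrm{MS}}(H)\ \le\ \Bigl(1+\frac1{\sqrt2}\Bigr)\sigma^*(H).$$
\end{Theorem}

\begin{proof}
The sets $\mathcal C_i$ and $P_I$ are nonempty polytopes, so the minimax theorem gives
$$\sigma^*(H)=\max_i\min_{w\in\mathcal C_i}\max_{\tau\in P_I}w\cdot\tau=\max_i\max_{\tau\in P_I}\rho_i(\tau)=\max_{\tau\in P_I}\rho(\tau).$$
The function $\rho$ is continuous and positively homogeneous. Positive vectors are dense in $P_I$, because singletons are independent. If $c<\sigma^*(H)$, then some positive $\tau\in P_I$ has $\rho(\tau/c)>1$, and $\tau/c\notin\Lambda(H)$ by Lemma~\ref{lem:necessary}. If $c>\sigma^*(H)/(2-\sqrt2)$, then $\tau/c\in\Lambda(H)$ for every positive $\tau\in P_I$, by Theorem~\ref{thm:stable}. Finally, $1/(2-\sqrt2)=1+1/\sqrt2$.
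\end{proof}

No such statement can be obtained from symmetric weights, even if they are chosen separately for each rate vector.

\begin{Corollary}\label{cor:book}
For $N\ge3$, let $H$ have the edges $\{1,2,j\}$, $3\le j\le N$. Then $\beta_{\mathrm{MS}}(H)\le2+\sqrt2$, whereas $\sigma(H)=N/2$. Moreover, there is a positive $\tau\in P_I$ such that, for $c<(N-1)/2$, the vector $\tau/c$ fails the test of \cite[Theorem 1]{LN12} for every admissible symmetric matrix $W$.
\end{Corollary}

\begin{proof}
Let link $1$ put weight one on link $2$, and let every other link put weight one on link $1$. Together with the unit weight of each link on itself, this shows $\sigma^*(H)\le2$, and Theorem~\ref{thm:worst} applies. In the definition of $\sigma(H)$ all neighbors have weight $1/2$. The maximum is attained at $i=1$ and $J=L-\{2\}$, and equals $1+(N-2)/2$.

The vector $\tau=(\frac12,\frac12,1,\ldots,1)$ is the average of the characteristic vectors of the independent sets $L-\{1\}$ and $L-\{2\}$. If $W$ is admissible and symmetric, then $W_{1j}+W_{2j}=W_{j1}+W_{j2}\ge1$ for all $j\ge3$. The first two entries of $(I+W)\tau$ therefore sum to at least $N-1$, and one of them is at least $(N-1)/2$.
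\end{proof}

\noindent\emph{Remarks:} Corollary~\ref{cor:book} is consistent with \cite[Theorem 8]{G21}, which determines the loss of one particular admission test. The distinction between the test and the scheduler is also drawn in the recent paper \cite{G27}, for a single batch of demands with no later arrivals. It is shown there that the test can overestimate the completion time by a factor linear in $N$, and a sharp bound in terms of $N$ is given for the ratio of the completion time of a maximal schedule to the optimum. Hypergraphs of triples sharing a pair are studied there too. Theorem~\ref{thm:worst} concerns stability under continuing arrivals, and its upper and lower bounds are within a constant factor of each other on each individual hypergraph.

%---------------------------------------------------------------
\section{Concluding Remarks}

Links need not agree on their weights in order to certify that maximal scheduling is stable. If each link keeps its own best weighted load below $2-\sqrt2$, then all maximal schedulers are stable, and this local test describes the region $\Lambda(H)$ to within a factor of $1+1/\sqrt2$ on every conflict hypergraph. Unlike for graphs, a margin below $1$ is necessary.

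Let $\rho^*$ be the largest constant such that $\rho(\lambda)<\rho^*$ implies $\lambda\in\Lambda(H)$ for all $H$. Theorems~\ref{thm:stable} and~\ref{thm:unstable} give
$$2-\sqrt2\ \le\ \rho^*\ \le\ 1-\frac1e ,$$
and the exact value is left open. The constructions in Lemma~\ref{lem:necessary} and Theorem~\ref{thm:unstable} use arrivals that are correlated across links. Theorem~\ref{thm:stable} covers independent Bernoulli arrivals as a special case, but the best constant for such arrivals may be larger.

\end{document}
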